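# The Cost of the Inner Norm in Block Incoherent Dictionaries with Many Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract—Mixed norm recovery conditions allow any $\ell_p$ norm inside the blocks. We ask how many measurements this choice costs when the dictionary is designed for it. Consider $K$ orthonormal blocks of length $d$, with $K$ large in terms of $d$, and fix a bound of at most $1/4$ on their coherence in the $\ell_p$ operator norm. We show that the least number of rows is $d^{|1/p-1/2|}\log K$, up to a factor logarithmic in $d$. The price of the norm is thus its Banach–Mazur distance to Euclidean space, whereas independent random blocks pay the square of this distance. In the same regime, stable recovery of a fixed number $s\ge2$ of blocks by ordinary basis pursuit takes $\sqrt d\log K$ measurements, up to the same factor, against $d\log K$ for Gaussian matrices. For every block sparsity $s$, we also save a power of $t=\log(eK/s)$ over Gaussian matrices, provided that $d\ge t^2$.**

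**Keywords.** Block-sparsity, Block Mutual Incoherence Constant, Block Null Space Property, exterior algebra, Banach–Mazur distance.

## I. Introduction

In source localization, multiband sampling and grouped regression, the unknowns are active in groups. The measurements follow the model

$$y=\Phi\beta,\qquad \Phi=[\Phi[1],\dots,\Phi[K]]\in\mathbb R^{m\times n},\quad n=Kd, \tag{1}$$

where at most $s$ of the blocks $\beta[k]\in\mathbb R^d$ are nonzero. The usual convex decoder is

$$\min_\beta\ \sum_{k=1}^K\|\beta[k]\|_p\quad s.t.\quad y=\Phi\beta . \tag{2}$$

Write $t=\log(eK/s)$. For $p=2$, the optimal number of measurements has order $s(d+t)$ [3]–[5], and block coherence gives a checkable recovery condition [2], [6].

Afdideh, Phlypo and Jutten [1] extended block coherence and the block null space property to every $p\ge1$. Their conditions apply to a given dictionary, and they suggest a design question: *how few rows can a dictionary have and still satisfy these conditions when $p\neq2$?*

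Put $\alpha=|1/p-1/2|$. The standard designs are Kronecker products and independent random blocks [2], [6]. To reach a fixed $\ell_p$ coherence with many blocks, they need about $d\log K$ and $d^{2\alpha}\log K$ rows, respectively.

For $p=1$, problem (2) is ordinary basis pursuit, and Gaussian matrices need about $sdt$ rows [7]. The closest earlier work on designed matrices is that of Indyk and Razenshteyn [8]. They showed that a block restricted isometry in $\ell_1$ needs, and can be obtained with, about $sd(1+t/\log d)$ rows. All of this suggests that for $p=1$ the factor $d$ in front of $\log K$ can be reduced by a logarithm at most.

In this paper, we show that it can be reduced to $\sqrt d$ when $s$ is fixed and $K$ is large, and that this is optimal for stable recovery up to a logarithm. The dictionaries are built from wedge products. Table I summarizes the results, which to our knowledge are new.

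**TABLE I.** Number of rows, up to factors depending only on the fixed parameters and on the stability constant. Here $0<\delta\le1$ is arbitrary and fixed, and $c_0>0$ is absolute.

| Requirement | Regime | Random blocks | Our construction | Our lower bound |
|---|---|---|---|---|
| $\ell_p$ coherence $\le\mu$, orthonormal blocks | $\mu\le\frac14$ fixed, $\log K\ge4^d$ | $d^{2\alpha}\log K$ | $d^{\alpha}\log K$ | $\frac{d^\alpha\log K}{\log(2d^\alpha)}$ |
| Same | $\mu\le\frac14$ fixed, $\log K\ge d^{C_\delta}$ | $d^{2\alpha}\log K$ | $d^{\alpha+\delta}\log K$ | Same |
| Stable basis pursuit | $s\ge2$ fixed, $\log K\ge4^d$ | $d\log K$ | $\sqrt d\log K$ | $\frac{\sqrt d\log K}{\log(2d)}$ |
| Stable basis pursuit | any $s\ge2$, $d\ge t^2$ | $sdt$ | $sd\,t^{1-c_0}$ | $\frac{sd\sqrt t}{\log(2d)}$ |

## II. Block Incoherence and the Number of Measurements

The letters $c,C$ denote positive constants, which are absolute unless a dependence is indicated. We write $[q]=\{1,\dots,q\}$. A block is *orthonormal* if $\Phi^T[k]\Phi[k]=I_d$. For a set $T$ of blocks, $x_T$ is the restriction of $x$ to $T$.

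**Definition 1.** *Let the blocks of $\Phi$ have full column rank. Their **coherence** for a norm $\|\cdot\|$ on $\mathbb R^d$ is*

$$\mu(\Phi)=\max_{j\ne k}\ \max_{\|x\|\le1}\|\Phi^\dagger[j]\Phi[k]x\| .$$

For the $\ell_p$ norm we write $\mu_p(\Phi)$. In the notation of [1], $\mu_p=d\,M_{p,p}$.

**Definition 2.** *The **null space constant** of order $s$ is*

$$P_p(s,\Phi)=\max_{|T|\le s}\ \max_{0\ne x\in\ker\Phi}\frac{\sum_{k\in T}\|x[k]\|_p}{\sum_{k}\|x[k]\|_p},$$

*with value $0$ if the kernel is trivial.*

If $P_p(s,\Phi)<1/2$, then (2) recovers every block $s$-sparse vector [1, Theorem 2]. By *stable* recovery we mean $P_p(s,\Phi)\le\theta$ for a fixed $\theta<1/2$. This is the block form of the stable null space property [9, Chapter 4].

**Definition 3.** *The **Banach–Mazur distance** $D$ of a norm to Euclidean space is the least number for which, after a linear change of variables,*

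$$\|x\|_2\le\|x\|\le D\|x\|_2\qquad\text{for all }x. \tag{3}$$

*The norm is in **distance position** if (3) holds with this $D$ in the given coordinates.*

Rescaling a norm does not change $\mu(\Phi)$. After rescaling, $\ell_p$ is in distance position with $D=d^\alpha$.

The following estimate is the argument of [1, Lemma 2].

**Lemma 1.** *If the blocks have full column rank and $x\in\ker\Phi$, then $\|x[k]\|_p\le\mu_p\sum_{j\ne k}\|x[j]\|_p$ for all $k$. Consequently $P_p(s,\Phi)\le s\mu_p/(1+\mu_p)$.*

*Proof.* Multiply $\Phi x=0$ by $\Phi^\dagger[k]$ and use the triangle inequality. Then add $\mu_p\|x[k]\|_p$ to both sides and sum over $k\in T$. ☐

### A. Incoherent Dictionaries using Wedge Products

A multiple of the identity has the same operator norm for every inner norm, while a generic matrix loses the factor $D$ in (3). We therefore seek cross-Gram matrices that are very close to scalar matrices, with a scalar that is only moderately small. The maps $x\mapsto x\wedge a_k$, for suitable forms $a_k$, have this property. Taking tensor powers lowers the number of blocks at which the gain appears.

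**Lemma 2.** *Let $b\ge2$, $q\ge1$, $K\ge2$ be integers, $d=b^q$, $0<\varepsilon\le1/2$ and $0<u\le1$. There is a dictionary with $K$ orthonormal blocks of length $d$ and*

$$m\le C\varepsilon^{-q}\big(u^{-2}\log(Kd)+4^{bq}\big) \tag{4}$$

*such that, for all $j\ne k$,*

$$\Phi^T[j]\Phi[k]=\kappa\sum_{A\subseteq[q]}(-1)^{|A|}\,E^A_{jk}\otimes I,\qquad 1\le\kappa\le2^q. \tag{5}$$

*Here $E^A_{jk}$ is a matrix of order $b^{|A|}$ acting on the factors of $(\mathbb R^b)^{\otimes q}$ indexed by $A$. Its entries have modulus at most $u$, and $\|E^A_{jk}\|_{2\to2}\le\varepsilon^{|A|}$.*

*Proof.* Put $r=\lfloor\varepsilon b\rfloor$, $\rho=r/b\le\varepsilon$ and $\kappa=(1-\rho)^{-q}$. Let $\Lambda^r$ be the $r$-th exterior power of $\mathbb R^b$, with its orthonormal basis indexed by the $r$-subsets of $[b]$, and let $\Lambda^{-1}=\{0\}$. Denote by

$$W_i:\Lambda^r\to\Lambda^{r+1},\qquad V_i:\Lambda^{r-1}\to\Lambda^r$$

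the maps $\omega\mapsto e_i\wedge\omega$. They have norm at most $1$. If $\tau$ denotes the trace divided by the dimension, then

$$W_l^TW_i=\delta_{li}I-V_iV_l^T,\qquad \tau(V_iV_l^T)=\rho\,\delta_{li}. \tag{6}$$

The first identity is the canonical anticommutation relation. For the second, $V_iV_i^T$ projects onto the subsets containing $i$, and $V_iV_l^T$ has zero diagonal when $i\ne l$.

*The dictionary.* Let $R_0=\binom br^q$, and let $R$ be the least multiple of $R_0$ with $R\ge C_1u^{-1}\sqrt{\log(Kd)}$, where $C_1$ is a large absolute constant. For $\mathbf i\in[b]^q$, put

$$W_{\mathbf i}=W_{i_1}\otimes\dots\otimes W_{i_q}\otimes I_{R/R_0}.$$

This matrix has $R$ columns and $R'=R\big(\frac{b-r}{r+1}\big)^q\le R\varepsilon^{-q}$ rows.

Draw independent Haar matrices $O_1,\dots,O_K\in SO(R)$. Column $\mathbf i$ of block $k$ is the matrix $\sqrt{\kappa/R}\;W_{\mathbf i}O_k$, read as a vector of length $m=R'R$. Since $R_0\le2^{bq}$, the bound (4) holds.

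The inner product of column $\mathbf l$ of block $j$ with column $\mathbf i$ of block $k$ is

$$\kappa\,\tau\big(W_{\mathbf l}^TW_{\mathbf i}O_kO_j^T\big). \tag{7}$$

For $j=k$ this equals $\delta_{\mathbf l\mathbf i}$ by (6), so the blocks are orthonormal.

For $\mathbf i\in[b]^A$, let $V^A_{\mathbf i}$ be the tensor product with $V_{i_a}$ in each position $a\in A$ and identities elsewhere. Expanding (7) by (6) gives (5), with

$$E^A_{jk}(\mathbf l,\mathbf i)=\tau\big(V^A_{\mathbf i}(V^A_{\mathbf l})^TO_kO_j^T\big).$$

*The spectral bound.* By (6), the matrices $V^A_{\mathbf i}$ are orthogonal for the Frobenius inner product and have squared norm $R\rho^{|A|}$. With $V_x=\sum_{\mathbf i}x_{\mathbf i}V^A_{\mathbf i}$, the Cauchy–Schwarz inequality gives

$$|y^TE^A_{jk}x|\le R^{-1}\|V_x\|_F\|V_y\|_F=\rho^{|A|}\|x\|_2\|y\|_2 .$$

This holds for every choice of the $O_k$.

*The entrywise bound.* For $R\ge4$, a function on $SO(R)$ that is $L$-Lipschitz for the Frobenius norm deviates from its mean by $u$ with probability at most $2e^{-cRu^2/L^2}$ [10, Theorem 5.17]. Each entry of $E^A_{jk}$ is a function of the Haar matrix $O_kO_j^T$, with mean zero and $L\le R^{-1/2}$. There are at most $K^2(1+b^2)^q\le K^2d^3$ entries. If $C_1$ is large enough, all of them have modulus at most $u$ with positive probability. ☐

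**Theorem 1.** *Let $d\ge2$, $0<\mu\le1$ and $\log K\ge4^d$. For any norm satisfying (3), there is a dictionary with $K$ orthonormal blocks such that*

$$\mu(\Phi)\le\mu,\qquad m\le C\mu^{-3}D\log K. \tag{8}$$

*Proof.* Apply Lemma 2 with $q=1$, $b=d$, $u=\mu/4$ and $\varepsilon=\mu/(4D)$. The term $A=\emptyset$ in (5) is a scalar matrix of norm at most $u$. By (3), the other term has norm at most $D\varepsilon$. Hence $\mu(\Phi)\le2(u+D\varepsilon)=\mu$, and (4) gives (8). ☐

For $\ell_p$ norms, tensor powers replace the threshold $4^d$ by a polynomial.

**Theorem 2.** *For each $0<\delta\le1$ there is $C_\delta\ge2$ with the following property. If $1\le p\le\infty$, $d\ge2$ and $\log K\ge d^{C_\delta}$, there is a dictionary with $K$ orthonormal blocks such that*

$$\mu_p(\Phi)\le d^{-\delta^2/50},\qquad m\le C_\delta\, d^{\alpha+\delta}\log K. \tag{9}$$

*Proof.* Put $\eta=\delta/5$ and $b=\lceil4^{2/\eta^2}\rceil$. Let $d_1=b^q$ be the least power of $b$ with $d_1\ge d$, so that $d_1<bd$. Apply Lemma 2 with block length $d_1$, $\varepsilon=b^{-\alpha-\eta}$ and $u=d_1^{-2\eta}$.

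For a matrix $E$ of order $N$, the norm $\|E\otimes I\|_{p\to p}=\|E\|_{p\to p}$ is at most $N\max|E(l,i)|$, and at most $N^\alpha\|E\|_{2\to2}$. We apply one of these bounds to each term of (5):

- If $|A|\le\eta q$, the first bound gives $b^{|A|}u\le d_1^{-\eta}\le d_1^{-\eta^2}$.
- If $|A|>\eta q$, the second bound gives $b^{-\eta|A|}\le d_1^{-\eta^2}$.

Thus $\mu_p\le4^qd_1^{-\eta^2}\le d_1^{-\eta^2/2}$, by the choice of $b$. Also, (4) yields

$$m\le Cd_1^{\alpha+\eta}\big(d_1^{4\eta}\log(Kd_1)+d_1^{\,b}\big).$$

Choose $C_\delta$ so that $d^{C_\delta}\ge(bd)^b$ for all $d\ge2$. Then $m\le Cb^2d^{\alpha+\delta}\log K$, which is (9) after enlarging $C_\delta$. Finally, keep only $d$ columns in each block. This replaces each cross-Gram matrix by a submatrix and cannot increase $\mu_p$. ☐

We now compare these bounds with the standard designs. A Kronecker dictionary $A\otimes I_d$, which is the case $r=0$ of Lemma 2, needs $cd\log K$ rows to reach coherence $1/4$, by a volume bound on the columns of $A$. For independent uniformly distributed orthonormal blocks and $p\le2$, testing on $e_1$ and on the all-ones vector gives

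$$\mu_p\ge d^\alpha\max_{k\ge2}\big|\langle d^{-1/2}\Phi[1]\mathbf 1,\Phi[k]e_1\rangle\big|.$$

The maximum has order $\min(1,\sqrt{\log K/m})$, so these blocks need $cd^{2\alpha}\log K$ rows. The case $p>2$ follows by transposition.

The gain comes from (6), which routes all the non-scalar interaction through the smaller space $\Lambda^{r-1}$. This is in the spirit of interference alignment [11]. Creation operators were used for another packing problem in [12], following a suggestion of Kuperberg. Anticommuting matrices and representations of the symmetric group were used for Euclidean block designs in [13], [14].

### B. Basis Pursuit with Longer Blocks using Segmentation

When $p=1$, a long block can be cut into segments that are short enough for Theorem 2. To handle many active blocks, we combine this with isolation by hashing, a standard device in sketching [15].

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\theta<1/2$, $1\le s\le K$ and $t=\log(eK/s)$. There are dictionaries with unit norm columns and $P_1(s,\Phi)\le\theta$ such that:*

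*(a) $m\le C_{\theta,s}\,dt/\min(d,t)^{c_0}$, for every $d$;*

*(b) $m\le C_\theta\, sd\,t^{1-c_0}$, if $d\ge t^2$.*

*Proof.* We use the following standard fact [9, Theorems 9.2 and 6.13]. For $1\le v\le n$, there is a $\pm1$ matrix with at most $C_\theta v\log(en/v)$ rows whose kernel vectors have at most a fraction $\theta/2$ of their $\ell_1$ norm on any $v$ coordinates.

Taking $v=sd$ gives $C_\theta sdt$ rows. We may therefore assume that $\min(d,t)$ exceeds a large constant, depending on $\theta$ and $s$ in (a), and on $\theta$ alone in (b).

Let $C_*$ be the constant of Theorem 2 for $\delta=1/4$. Put

$$c_0=\frac1{8C_*},\qquad d_0=\big\lfloor(\min(d,t)/2)^{1/C_*}\big\rfloor\le\sqrt t .$$

Whenever $t/2\le\log K_0\le2t$, Theorem 2 gives a dictionary $\Psi$ with $K_0$ orthonormal blocks of length $d_0$, at most $Cd_0^{3/4}t$ rows, and $\mu_1(\Psi)\le d_0^{-1/800}$.

We may assume that $d=Hd_0$ for an integer $H$. Indeed, rounding up at most doubles $d$, and deleting the added columns afterwards cannot increase $P_1$. Cut every block into $H$ segments of length $d_0$.

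(a) Take $K_0=K$. For each $h\in[H]$, measure the $h$-th segments of all the blocks by a separate copy of $\Psi$. The resulting dictionary has orthonormal blocks, coherence $\mu_1(\Psi)$, and at most $Cdt\,d_0^{-1/4}$ rows. Lemma 1 gives $P_1(s,\Phi)\le sd_0^{-1/800}\le\theta$.

(b) Put $\eta=d_0^{-1/8}\ge t^{-1/16}$ and $K_0=\lfloor\eta K/s\rfloor$. Since $K/s=e^{t-1}$ and $t$ is large, $t/2\le\log K_0\le t$.

For each $h\in[H]$, order the blocks by an independent uniform permutation. Cut the list into at most $3s/\eta$ buckets of size $K_0$, the last one possibly smaller. Measure the $h$-th segments in each bucket by a separate copy of $\Psi$. The total number of rows is at most

$$H\cdot\frac{3s}{\eta}\cdot Cd_0^{3/4}t=3C\eta\,sdt .$$

Fix a set $T$ of $s$ blocks, and reveal the positions of its $sH$ segments one at a time. Each falls in a bucket already occupied by $T$ with conditional probability at most $sK_0/(K-s)\le2\eta$. By the Chernoff bound, this happens more than $4\eta sH$ times with probability at most $e^{-2\eta sH/3}$.

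There are at most $e^{st}$ sets $T$. Since $H\ge t^{3/2}$, we have $2\eta H/3>t$. Hence we can fix permutations such that, for every $T$, at most $8\eta sH$ segments of $T$ share a bucket with another segment of $T$. These segments contain at most $8\eta sd$ coordinates.

Append the $\pm1$ matrix for $v=\lceil8\eta sd\rceil$. It has at most $C_\theta\eta\, sdt$ rows. Now let $x\in\ker\Phi$.

- The segments of $T$ that share a bucket carry at most $\theta\|x\|_1/2$ in total.
- By Lemma 1, each remaining segment of $T$ carries at most $\mu_1(\Psi)$ times the $\ell_1$ norm of $x$ on its bucket. These buckets are distinct, so the total is at most $\mu_1(\Psi)\|x\|_1\le\theta\|x\|_1/2$.

Thus $P_1(s,\Phi)\le\theta$, and $\eta\le Ct^{-c_0}$ gives the bound on $m$. All columns have the same Euclidean norm, so one rescaling normalizes them. ☐

Theorems 1 and 2, for fixed $s\ge2$ and large $d$, go below the lower bound of [8] for block restricted isometries in $\ell_1$. So does Theorem 3(b), for every $s\ge2$, when $t$ is large and $d\ge t^2$ is polynomial in $t$. Stable basis pursuit is therefore possible with fewer rows than any such isometry has.

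### C. Lower Bounds using Regular Ellipsoids

For symmetric convex bodies $B$ and $B'$, let $N(B,B')$ be the least number of translates of $B'$ that cover $B$. Let $B^\circ$ be the polar of $B$, and $\|\cdot\|_B$ the norm with unit ball $B$.

**Lemma 3 (Pisier).** *Let $B\subset\mathbb R^m$ be a symmetric convex body and $\lambda_0\ge2$. There is a centered ellipsoid $\mathcal E$ such that, for every $\lambda>0$,*

$$\max\{N(B,\lambda\mathcal E),\,N(\mathcal E,\lambda B),\,N(B^\circ,\lambda\mathcal E^\circ)\}\le\exp\Big(\frac{C_0\,m\log\lambda_0}{\min(\lambda,\lambda_0)^2}\Big). \tag{10}$$

*Proof.* For $1\le a<2$, Pisier's theorem [16] gives an ellipsoid for which the left side is at most $\exp\big(Cm/((2-a)\lambda^a)\big)$ for all $\lambda\ge1$. Taking $a=2-1/\log(e\lambda_0)$ proves (10) for $1\le\lambda\le\lambda_0$. For larger $\lambda$, use monotonicity. For $\lambda<1$, the volume bound multiplies the covering numbers at $\lambda=1$ by at most $(3/\lambda)^m$. ☐

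The next proof uses these coverings on both the primal and the dual side, as do proofs of Milman's quotient of subspace theorem [16].

**Theorem 4.** *Let a norm on $\mathbb R^d$ be in distance position, with Banach–Mazur distance $D$. If $\Phi$ has $K\ge2$ orthonormal blocks and $\mu(\Phi)\le1/4$, then*

$$m\ge c\,\frac{D\log K}{\log(2D)}. \tag{11}$$

*Proof.* Let $\|\cdot\|_*$ be the dual norm. By Ader's theorem [17, Theorem 1.2], there are multiples $x_a$ of outer contact points and multiples $y_a$ of inner contact points of the unit ball in (3) such that

$$\sum_ax_ax_a^T=\sum_ay_ay_a^T,\qquad\sum_a\|x_a\|_2^2=1.$$

At an inner contact point, the unit ball and the inscribed Euclidean ball have the same supporting hyperplane. Hence

$$\|x_a\|=\|x_a\|_2,\qquad\|y_a\|_*=\|y_a\|_2/D. \tag{12}$$

For $\ell_p$ with $p\le2$, one can take multiples of the coordinate vectors for the $x_a$ and of the sign vectors for the $y_a$. For $p>2$, the roles are exchanged.

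Pad the two lists with zeros so that they have equal length. There is then an orthogonal matrix $U$ with $y_a=\sum_{a'}U_{aa'}x_{a'}$.

For $j\ne k$, both $G=\Phi^T[j]\Phi[k]$ and $G^T$ have operator norm at most $1/4$ for $\|\cdot\|$. The spectral radius of $G^TG$ is therefore at most $1/16$, so

$$\|\Phi^T[j]\Phi[k]\|_{2\to2}\le1/4. \tag{13}$$

We may assume that the columns span $\mathbb R^m$. Let $B$ be the convex hull of all the vectors $\Phi[k]x$ with $\|x\|\le1$. The coherence bound gives $\Phi[k]y\in\|y\|_*B^\circ$ for all $k$ and $y$. Apply Lemma 3 with $\lambda_0=2D$ and $\lambda^2=D/50$. The covering numbers are at most

$$\mathcal N=\exp\big(50C_0\,m\log(2D)/D\big).$$

Suppose that $K\ge20\mathcal N$. For each $a$, partition $[K]$ into at most $\mathcal N$ classes, so that the vectors $\Phi[k]x_a$ of one class lie in one translate of $\lambda\|x_a\|\mathcal E$. Let $f_{k,a}$ be their mean over the class of $k$. Define $g_{k,a}$ in the same way from the vectors $\Phi[k]y_a$ and translates of $\lambda\|y_a\|_*\mathcal E^\circ$. By (12),

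$$\|\Phi[k]x_a-f_{k,a}\|_{\mathcal E}\le2\lambda\|x_a\|_2,\qquad\|\Phi[k]y_a-g_{k,a}\|_{\mathcal E^\circ}\le\frac{2\lambda}D\|y_a\|_2. \tag{14}$$

By (13), the mean of $\Phi[k]x_a$ over a class of size $\nu$ has squared Euclidean norm at most $(1/\nu+1/4)\|x_a\|_2^2$. With $k$ uniform in $[K]$, it follows that

$$F_1:=\mathbb E\sum_a\|f_{k,a}\|_2^2\le\frac{\mathcal N}K+\frac14\le0.3 .$$

Likewise $F_2:=\mathbb E\sum_a\|g_{k,a}\|_2^2\le0.3$. Consider

$$\Sigma=\mathbb E\sum_{a,a'}U_{aa'}\big\langle\Phi[k]y_a-g_{k,a},\ \Phi[k]x_{a'}-f_{k,a'}\big\rangle$$

and expand it into four terms. The main term is $\sum_a\|y_a\|_2^2=1$. Because $f$ and $g$ are class means, the two mixed terms are $-F_1$ and $-F_2$. The last term is at least $-\sqrt{F_1F_2}$. Thus $\Sigma\ge0.1$.

On the other hand, $U$ is orthogonal and the two norms in (14) are dual Euclidean norms. The Cauchy–Schwarz inequality gives $\Sigma\le4\lambda^2/D=0.08$, a contradiction.

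Hence $K<20\mathcal N$, which proves (11) for $K\ge400$. For $K<400$, use $m\ge d\ge D$. ☐

For $p=1$, a similar bound holds for every matrix with the stable null space property. The proof refines the packing argument of [18] by first subtracting cluster representatives.

**Theorem 5.** *Let $2\le s\le K$, $0<\theta<1/2$ and $t=\log(eK/s)$. Every matrix with $P_1(s,\Phi)\le\theta$ satisfies*

$$m\ge c_\theta\,\frac{s\sqrt{dt(d+t)}}{\log(2d)}\ \ge\ c_\theta\,\frac{sdt}{\sqrt{\min(d,t)}\,\log(2d)}. \tag{15}$$

*Proof.* In this proof, constants may depend on $\theta$. Put

$$\gamma=\frac\theta{1-\theta},\qquad\eta=\frac{1-\gamma}8,\qquad Q=\lceil4/\eta\rceil,\qquad h=\lfloor s/2\rfloor .$$

The columns of any $s$ blocks are independent, so $m\ge sd$. This settles the case of bounded $K/s$, and we assume from now on that $K/s$ is large. If $d<Q$, the classical bound $m\ge cs\log(K/s)$ for basis pursuit [18], applied to one column of each block, suffices. We therefore assume $d\ge Q$. We may also assume that $\Phi$ has full row rank.

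Let $B$ be the image under $\Phi$ of the $\ell_1$ unit ball. If $\Phi v=\Phi w$ and $|T|\le s$, the null space property gives

$$\|w_T\|_1\le\|v_T\|_1+\gamma\|(w-v)_{T^c}\|_1\le\|v\|_1+\gamma\|w_{T^c}\|_1 .$$

Minimizing over $v$, we obtain

$$\|\Phi w\|_B\ge\|w_T\|_1-\gamma\|w_{T^c}\|_1. \tag{16}$$

Take $\mathcal E$ from Lemma 3 with $\lambda_0=2d$, and put $M=C_0m\log(2d)$. We must show that $M\ge cs\sqrt{dt(d+t)}$.

*Representatives.* Form $h$ disjoint groups of $K'=\lfloor K/h\rfloor$ blocks, so that $\log K'\ge t/2$. A *transversal* is a $0/1$ vector with exactly one nonzero coordinate in each group and none elsewhere. Its image lies in $hB$. Define $\lambda_1$ by

$$\lambda_1^2=\frac{2M}{\eta h\log K'} .$$

If $\lambda_1>2d$, then $M\ge csd^2t$ and we are done. Otherwise, (10) gives a list $\mathcal L$ of at most $K'^{\,\eta h/2}$ transversals such that every transversal $u$ has a representative $\bar u\in\mathcal L$ with

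$$\|\Phi(u-\bar u)\|_{\mathcal E}\le2h\lambda_1 .$$

*Samples.* In each block, fix $d'=\lfloor d/Q\rfloor$ disjoint cells of $Q$ coordinates, numbered from $1$ to $d'$. A *sample* chooses one block in each group, and then one coordinate in each cell of each chosen block. All choices are uniform and independent. Let $u_i$ be the transversal formed by the coordinates chosen in the cells numbered $i$. By the parallelogram law, we can attach signs $\sigma_i$ to each sample so that

$$z=\sum_{i=1}^{d'}\sigma_i(u_i-\bar u_i)\quad\text{satisfies}\quad\|\Phi z\|_{\mathcal E}\le2h\lambda_1\sqrt{d'}. \tag{17}$$

Call a sample *good* if every member of $\mathcal L$ has fewer than $\eta h$ nonzero coordinates in the chosen blocks. Since $K'$ is large, a sample fails to be good with probability at most

$$K'^{\,\eta h/2}\cdot2^hK'^{-\eta h}\le1/2 .$$

Call two samples *close* if they have at least $\eta hd'$ chosen coordinates in common. In that case, at least $\eta h/2$ groups each contain at least $\eta d'/2$ common coordinates. For two independent samples and one given group, this event has probability at most $K'^{-1}e^{-\eta^2d'/8}$, by Hoeffding's inequality and $1/Q\le\eta/4$. Therefore

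$$\Pr(\text{close})\le2^h\big(K'^{-1}e^{-\eta^2d'/8}\big)^{\eta h/2}\le\tfrac14e^{-cs(t+d)}. \tag{18}$$

*Separation.* Take two good samples that are not close, with vectors $z$ and $z'$. Let $T$ be the set of blocks chosen by either sample, so that $|T|\le s$.

The vector $\sum\sigma_iu_i-\sum\sigma_i'u_i'$ is supported in $T$ and has $\ell_1$ norm at least $2(1-\eta)hd'$. The $2d'$ representatives have total $\ell_1$ norm $2hd'$, of which at most $4\eta hd'$ lies in $T$. By (16),

$$\|\Phi(z-z')\|_B\ge(2-6\eta-2\gamma)hd'=10\eta hd'. \tag{19}$$

*Counting.* Put $\lambda_2=2\eta\sqrt{d'}/\lambda_1$. The ellipsoid in (17) is covered by $\mathcal N=N(\mathcal E,\lambda_2B)$ translates of $4\eta hd'B$. Assign each good sample to one translate containing $\Phi z$.

By the Cauchy–Schwarz inequality, two independent samples are both good and assigned to the same translate with probability at least $1/(4\mathcal N)$. By (19), such samples are close. Thus (18) gives $\log\mathcal N\ge cs(t+d)$, and (10) yields

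$$M\ge cs(t+d)\min(\lambda_2,2d)^2 .$$

If the minimum is $2d$, we are done. Otherwise, $\lambda_2^2\ge c\,sdt/M$ gives $M^2\ge cs^2dt(t+d)$. ☐

Combining the bounds answers the question of the introduction for a fixed coherence level or a fixed sparsity.

**Corollary 1.** *Let $d\ge2$ and $\log K\ge4^d$.*

*(i) Fix $0<\mu\le1/4$ and $1\le p\le\infty$. The least number of rows of a dictionary with $K$ orthonormal blocks and $d\,M_{p,p}\le\mu$ lies between $c\,d^\alpha\log K/\log(2d^\alpha)$ and $C_\mu d^\alpha\log K$.*

*(ii) For $p\in\{1,\infty\}$, the same holds among all dictionaries whose blocks have full column rank.*

*(iii) Fix $s\ge2$ and $0<\theta<1/2$, and let $K\ge s$. The least number of rows of a matrix with $P_1(s,\Phi)\le\theta$ lies between $c_{\theta,s}\sqrt d\log K/\log(2d)$ and $C_{\theta,s}\sqrt d\log K$.*

*If instead $\log K\ge d^{C_\delta}$, the same statements hold with the upper bounds multiplied by $d^\delta$ and with constants that also depend on $\delta$.*

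*Proof.* Part (i) follows from Theorems 1 and 4.

For (ii) with $p=1$, Lemma 1 gives $P_1(2,\Phi)\le2/5$, and Theorem 5 applies. For $p=\infty$, put $\Psi[k]=(\Phi^\dagger[k])^T$. Then $\Psi^\dagger[k]\Psi[j]=(\Phi^\dagger[j]\Phi[k])^T$, so $\mu_1(\Psi)=\mu_\infty(\Phi)$, and the case $p=1$ applies to $\Psi$.

For (iii), use Theorem 5, together with Lemma 1 and Theorem 1 for $\mu=\theta/s$.

For the last assertion, use Theorem 2 when $d^{-\delta^2/50}\le\mu$. Otherwise $d$ is bounded in terms of $\delta$ and $\mu$, and it suffices to take $A\otimes I_d$, where $A$ is a normalized random sign matrix with $C\mu^{-2}\log K$ rows. ☐

## III. Conclusion

For many orthonormal blocks and a fixed coherence level of at most $1/4$, the number of measurements is determined, up to a logarithm, by the Banach–Mazur distance of the inner norm, taken in distance position. Wedge product dictionaries attain this rate, while independent random blocks pay its square. For $p=1$ and a fixed sparsity $s\ge2$, the rate $\sqrt d\log K$ is optimal, up to a logarithm, among all matrices that allow stable recovery.

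The results are asymptotic, and several questions remain open:

1. The dependence on the sparsity is not determined. For basis pursuit with very many blocks, our bounds are of order $s\sqrt d\log K/\log(2d)$ and $s^3\sqrt d\log K$.
2. The exponent $c_0$ obtained in Theorem 3 is very small. Theorem 5 shows only that it cannot exceed $1/2$.
3. For $1<p<\infty$, our lower bound concerns the coherence of orthonormal blocks. It does not cover general blocks or the null space property.
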